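# When Does Regularization-Based Robust Reinforcement Learning Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** SA-Reg, Radial and WocaR-RL evaluate their robustness terms on states collected by the current policy. Their recent unification pays for this choice with a total variation penalty on the policy update, which is then dropped in favor of a trust region. We determine how much of that penalty convergence requires. For SA-Reg with weight $\lambda_S$ and discount $\gamma$, the threshold for its coefficient is exactly $\lambda_S\gamma/(1-\gamma)$. At or above the threshold, a damped update reaches a $\xi$-stable policy in $O(\xi^{-2})$ iterations. Below it, the update can cycle for every step-size schedule, and finding a stable policy by any method is PPAD-complete. For Radial and WocaR-RL, no coefficient that ignores the reward scale suffices. Learning the multiplier under a gap-tolerance constraint does not remove the hardness. In contrast, an approximately stationary point of the exact worst-case objective can be found with $O(\xi^{-2})$ linear programs.

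## 1 Introduction

A reinforcement learning policy can lose most of its return when an adversary slightly alters its observations [2]. SA-Reg [2], Radial [3] and WocaR-RL [4] defend against this by adding a regularizer to each policy update. They evaluate it on the clean batch collected by the current policy $\pi_k$.

Andam, Bentahar and Hedabou [1] place these regularizers in one family of upper bounds on the gap between nominal and worst-case return. They use the bounds as constraints in their Robustness as a Constraint (RaC) algorithms. Moving each bound to the state distribution of $\pi_k$ creates an extra term, a multiple of $\mathbb E[D_{\mathrm{TV}}(\pi,\pi_k)]$. Their implementation omits this term and relies on a trust region, as is usual in policy optimization [5, 6].

We ask *how much of the omitted term must be kept for training to converge*. For nominal returns the answer is none, because freezing the state distribution causes only a second-order error. For a robustness penalty the error is of first order. Smaller steps do not make it negligible, and we show that it can encode a general fixed-point problem.

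Our contributions are the following.

- We classify every combination of the three regularizers and the omitted term. Either a damped update finds a stable policy in polynomial time, or the problem is PPAD-complete and the update can cycle. For SA-Reg the boundary is an exact constant.
- We show that the hardness survives the learned multipliers of RaC-SA and RaC-Radial.
- We give two surrogates that converge without the omitted term. One of them matches the exact worst-case return to first order.

## 2 Background and Related Work

### 2.1 Preliminaries

**State-adversarial MDP (SA-MDP).** We consider finite sets of states $\mathcal S\subset\mathbb R^m$ and actions $\mathcal A$, rewards $R(s,a)\in[0,R_{\max}]$, transitions $P$, an initial distribution $\rho_0$ and a discount $\gamma\in(0,1)$. In state $s$ the adversary may show any state in $\mathcal B(s)=\{x\in\mathcal S:\|x-s\|_\infty\le\epsilon\}$.

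We write $\pi(s)$ for the action distribution at $s$ and $A^\pi(s)$ for the vector of advantages. The return is $J(\pi)$, and the normalized discounted state distribution is $d^\pi$. The worst-case functions [2, 4] satisfy
$$V^\pi_{\rm wc}(s)=\min_{x\in\mathcal B(s)}\langle\pi(x),Q^\pi_{\rm wc}(s)\rangle,\qquad Q^\pi_{\rm wc}=R+\gamma PV^\pi_{\rm wc},\qquad A^\pi_{\rm wc}=Q^\pi_{\rm wc}-V^\pi_{\rm wc}.$$
The worst-case return is $J(\pi^{\rm wc})=\mathbb E_{\rho_0}V^\pi_{\rm wc}$. The SA-Reg penalty at $s$ is
$$\phi_\pi(s)=\max_{x\in\mathcal B(s)}D_{\rm TV}(\pi(s),\pi(x)).$$
We let $D_{\max}(\pi,\sigma)$ and $D_\Sigma(\pi,\sigma)$ be the maximum and the sum over states of $D_{\rm TV}(\pi(s),\sigma(s))$.

**Policy performance bounds.** For any two policies, [7, Lemma 6.1] and [6, Lemma 3] give
$$(1-\gamma)\big(J(\sigma)-J(\pi)\big)=\mathbb E_{s\sim d^\sigma}\langle\sigma(s),A^\pi(s)\rangle,\tag{1}$$
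$$D_{\rm TV}(d^\sigma,d^\pi)\le\frac{\gamma}{1-\gamma}\,\mathbb E_{s\sim d^\pi}D_{\rm TV}(\sigma(s),\pi(s)).\tag{2}$$

**Pure-Circuit.** An instance is a possibly cyclic circuit in which every variable is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each variable so that every gate is satisfied:

- NOT negates an input in $\{0,1\}$.
- NAND outputs $0$ if both inputs are $1$, and outputs $1$ if either input is $0$.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both.

**Theorem 1** ([8, Corollary 2.3]). *Pure-Circuit is PPAD-complete, even when every variable is the input of exactly one gate.*

The *PCP-for-PPAD hypothesis* is equivalent to this problem remaining hard when a fixed small fraction of the gates may fail [9, Theorem 2.2]. A proof has been announced [10]. We use it only where indicated.

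### 2.2 Related Work

**Robust policy optimization.** We know of no convergence theorem or obstruction for the joint evolution of the policy, its state distribution and these regularizers. Li et al. [11] prove convergence to stationary points for gradient ascent on the exact max-min objective, assuming smoothness and a locally strongly convex inner problem. McMahan et al. [12] show that computing an optimal defense is NP-hard. Our lower bounds concern the much weaker goal of finding any policy at which the update stops.

**Frozen distributions.** Nota and Thomas [13] show that a common policy gradient, which uses the wrong state distribution, is not a gradient. Our notion of stability is that of performative prediction [14]. The closest result to ours is due to Anagnostides et al. [15], who prove that performative stability becomes PPAD-complete just beyond its contraction threshold. Their reduction is free to choose both the loss and the distribution map. Here the loss is prescribed, and the distribution is the visitation measure of an ordinary MDP. Conservation of visitation mass limits the feedback and produces our threshold.

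**Techniques.** Our networks are relatives of threshold games [16], and their gates follow the pattern of [8]. Our cycle is in the spirit of Jordan's example [17]. Our convergence proofs adapt conservative policy iteration [7].

## 3 Stability of Robust Regularization

Let $\pi$ be the current policy and $\sigma$ a candidate. The updates of [1] maximize instances of the surrogate
$$
\begin{aligned}
L_\pi(\sigma)=\mathbb E_{s\sim d^\pi}\Big[&\langle\sigma(s),A^\pi(s)\rangle-\lambda_S\,\phi_\sigma(s)+\lambda_R\min_{x\in\mathcal B(s)}\langle\sigma(x),A^\pi(s)\rangle\\
&+\lambda_W\langle\sigma(s),A^\pi_{\rm wc}(s)\rangle-\kappa\,D_{\rm TV}(\sigma(s),\pi(s))\Big].
\end{aligned}\tag{3}
$$
The nonnegative weights $\lambda_S,\lambda_R,\lambda_W$ belong to SA-Reg, Radial and WocaR-RL. For Radial we use the perturbation that minimizes the advantage. The omitted term has weight $\kappa\ge0$, so the implemented methods have $\kappa=0$.

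The function $L_\pi$ is concave, and maximizing it is a linear program. Define
$$\operatorname{res}(\pi)=\max_\sigma L_\pi(\sigma)-L_\pi(\pi).$$
We call $\pi$ **$\xi$-stable** if $\operatorname{res}(\pi)\le\xi$. By concavity, a trust region $D_{\max}(\sigma,\pi)\le\delta\le1$ still allows an improvement of $\delta\operatorname{res}(\pi)$. A trust region therefore does not change where the update stops.

The **damped update** is $\pi_{k+1}=(1-\nu_k)\pi_k+\nu_k\sigma_k$. Here $\nu_k\in[0,1]$, and $\sigma_k$ is a maximizer of $L_{\pi_k}$ closest to $\pi_k$ in $D_\Sigma$.

Throughout, $\gamma$ and the weights are fixed rationals on which constants may depend. All proofs are in the appendix.

**Proposition 1.** *A $0$-stable policy always exists, and finding a $\xi$-stable policy is in PPAD.*

We call the weights **hard** if there are constants $R_{\max}$ and $c>0$ such that the following hold for SA-MDPs with three actions and states in the plane.

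- **(H1)** Finding a $(c/|\mathcal S|)$-stable policy is PPAD-complete.
- **(H2)** Under PCP-for-PPAD, so is finding a $c$-stable policy.
- **(H3)** Some SA-MDP with at most 105 states has a starting policy from which the damped update satisfies $\operatorname{res}(\pi_k)\ge c$ for all $k$, whatever the step sizes.

Statement (H3) needs no complexity assumption.

### 3.1 SA-Reg

We begin with a sufficient condition for convergence.

**Theorem 2.** *Let $\lambda_R=\lambda_W=0$ and $\kappa\ge\lambda_S\gamma/(1-\gamma)$. Put $B=2R_{\max}/(1-\gamma)^2$ and let $0<\xi\le2B$. From any starting policy, the damped update with $\nu_k=\xi/(2B)$ reaches a $\xi$-stable policy within $4B(R_{\max}+\lambda_S)/\xi^2$ iterations.*

Our main result is that no smaller coefficient works, for this update or, unless PPAD is easy, for any efficient algorithm.

**Theorem 3.** *If $\kappa<\lambda_S\gamma/(1-\gamma)$, the weights are hard for every $\lambda_R$ and $\lambda_W$. Rewards in $\{0,\kappa+1\}$ suffice.*

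The mechanism is as follows. Between two regions that need different actions, the policy must pay the penalty somewhere. The surrogate moves that cost to the less visited side. Doing so changes an action, which changes the states visited elsewhere.

A state visited once can control an absorbing state occupied for $\gamma/(1-\gamma)$ discounted steps. This feedback therefore has gain $\lambda_S\gamma/((1-\gamma)\kappa)$. Any gain above one can be compounded along a chain until it drives a logic gate.

We can now ask whether restoring the term with its coefficient from [1] would be enough. With a fixed multiplier $\lambda$, the full bound in [1, Corollary 1] gives $\lambda_S=2\lambda R_{\max}/(1-\gamma)$ and $\kappa=2\lambda_S$.

**Corollary 1.** *Fix $0<\lambda<(1-\gamma)/4$. With the full SA-Reg bound of [1], the damped update reaches $\xi$-stability in $O(\xi^{-2})$ iterations if $\gamma\le2/3$. The weights are hard if $\gamma>2/3$.*

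There is a repair that does not restrict the update. It passes the penalty through the critic, as constrained RL does with costs [6].

**Proposition 2.** *Let $\lambda_R=\lambda_W=\kappa=0$. In (3), replace $A^\pi$ by the advantage of $\pi$ for the reward $R(s,a)-\lambda_S\phi_\pi(s)$. Then the conclusion of Theorem 2 holds for the new surrogate, with $B=6(R_{\max}+\lambda_S)/(1-\gamma)^2$.*

### 3.2 Radial and WocaR-RL

The other two regularizers grow with the rewards, so no fixed coefficient controls them.

**Theorem 4.** *If $\lambda_R+\lambda_W>0$, the weights are hard for every $\lambda_S$ and $\kappa$.*

Radial transmits influence forward, through visitation. WocaR-RL transmits it backward, through worst-case values. The proof sends clean and attacked trajectories along different routes, so that all three regularizers simulate the same network.

Theorems 2–4 cover all weights.

**Corollary 2.** *If $\lambda_R=\lambda_W=0$ and $\kappa\ge\lambda_S\gamma/(1-\gamma)$, a $\xi$-stable policy can be found in time polynomial in the input size, $R_{\max}$ and $1/\xi$. All other weights are hard. When $\kappa=0$, every nonzero combination of the regularizers is hard with rewards in $[0,1]$.*

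## 4 Stability under a Robustness Constraint

### 4.1 Gap Tolerance with a Learned Multiplier

RaC-SA and RaC-Radial set $\kappa=\lambda_W=0$ and learn a multiplier $\lambda\ge0$ for the constraint $\mathcal C(\pi)\le\eta|J(\pi)|$. Let $\alpha^R=2R_{\max}/(1-\gamma)^2$ and $\alpha^A=2\gamma\max_{s,a}|A^\pi(s,a)|/(1-\gamma)^2$. The two methods are:

| Method | $\mathcal C(\pi)$ | $\lambda_S$ | $\lambda_R$ |
|---|---|---|---|
| RaC-SA | $\alpha^R\,\mathbb E_{d^\pi}\phi_\pi$ | $\lambda(1-\gamma)\alpha^R$ | $0$ |
| RaC-Radial | $\alpha^A\,\mathbb E_{d^\pi}\phi_\pi-\frac1{1-\gamma}\mathbb E_{d^\pi}\min_{x\in\mathcal B(s)}\langle\pi(x),A^\pi(s)\rangle$ | $\lambda(1-\gamma)\alpha^A$ | $\lambda$ |

A pair $(\pi,\lambda)$ is $\xi$-stable if $\pi$ is $\xi$-stable for these weights and the multiplier update
$$\lambda\leftarrow\big[\lambda+\mathcal C(\pi)-\eta|J(\pi)|\big]_+$$
moves $\lambda$ by at most $\xi$. A solver may now choose $\lambda$, but this freedom does not help.

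**Theorem 5.** *For either method and any fixed $\eta\in(0,1]$, there is $c>0$ such that finding a $(c/|\mathcal S|)$-stable pair is PPAD-hard. This holds with rewards in $\{0,1\}$, on instances that have a $0$-stable pair. Under PCP-for-PPAD it holds for $c$-stable pairs.*

### 4.2 Worst-Case Monotonic Improvement

The difficulty comes from the surrogates, as we now show by modeling the worst-case return directly. Given $\pi$ and $\sigma$, let $U$ be the unique solution of
$$U(s)=\min_{x\in\mathcal B(s)}\Big[\langle\sigma(x),A^\pi_{\rm wc}(s)\rangle+\gamma\langle\pi(x),(PU)(s,\cdot)\rangle\Big],\tag{4}$$
and put $M_\pi(\sigma)=\mathbb E_{\rho_0}U$. This surrogate uses the critic of WocaR-RL, evaluates the candidate at the perturbed state as Radial does, and weights states by their visitation under attack.

**Theorem 6.** *$M_\pi$ is concave, can be maximized by a linear program, and satisfies*
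$$\big|J(\sigma^{\rm wc})-J(\pi^{\rm wc})-M_\pi(\sigma)\big|\le\frac{2\gamma R_{\max}}{(1-\gamma)^3}\,D_{\max}(\sigma,\pi)^2.$$

Unlike the improvement bound in [1, Theorem 5], this bound is always exact at $\sigma=\pi$.

**Corollary 3.** *Let $\Phi(\pi)=\omega J(\pi)+\lambda J(\pi^{\rm wc})$ with $\omega\in\mathbb R$ and $\lambda\ge0$. Put $B=2(|\omega|+\lambda)R_{\max}/(1-\gamma)^3$ and let $0<\xi\le2B$. At most $2B^2/\xi^2$ updates, each solving one surrogate linear program and increasing $\Phi$, reach a policy $\pi$ with*
$$\Phi(\sigma)\le\Phi(\pi)+\xi+B\,D_{\max}(\sigma,\pi)^2\quad\text{for all }\sigma.$$

Taking $\omega=1-\lambda$ gives the exact gap-tolerance Lagrangian. For fixed multipliers, its approximate stationary points are thus found in polynomial time, while stable points of its surrogates are PPAD-hard to find.

## 5 Conclusion

The divergence term omitted from regularized robust training cannot be replaced by a trust region. For SA-Reg, guaranteed convergence requires exactly the coefficient $\lambda_S\gamma/(1-\gamma)$. Below it, the update can cycle and its fixed points are PPAD-complete. Passing the penalty through the critic restores convergence, and so does the surrogate (4).

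These are worst-case results for tabular policies, exact expectations and the total variation form of the bounds. They do not contradict the empirical convergence reported in [1], and they do not cover its KL substitution or gradient normalization. In Theorem 4 the reward range grows with $\kappa$. The exact thresholds for Radial and WocaR-RL at a fixed reward range remain open.

## References

[1] A. Andam, J. Bentahar, M. Hedabou. A unified and constrained view of regularization-based robust reinforcement learning. arXiv:2609.13050, 2026.

[2] H. Zhang et al. Robust deep reinforcement learning against adversarial perturbations on state observations. NeurIPS, 2020.

[3] T. Oikarinen et al. Robust deep reinforcement learning through adversarial loss. NeurIPS, 2021.

[4] Y. Liang, Y. Sun, R. Zheng, F. Huang. Efficient adversarial training without attacking: Worst-case-aware robust reinforcement learning. NeurIPS, 2022.

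[5] J. Schulman et al. Trust region policy optimization. ICML, 2015.

[6] J. Achiam, D. Held, A. Tamar, P. Abbeel. Constrained policy optimization. ICML, 2017.

[7] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[8] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. arXiv:2209.15149.

[9] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.

[10] OpenAI. The PCP-for-PPAD conjecture: A quasilinear reduction. Preprint, github.com/openai/math, 2026.

[11] H. Li et al. On the tension between optimality and adversarial robustness in policy optimization. arXiv:2512.01228, 2025.

[12] J. McMahan, Y. Wu, X. Zhu, Q. Xie. Optimal attack and defense for reinforcement learning. AAAI, 2024.

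[13] C. Nota, P. Thomas. Is the policy gradient a gradient? AAMAS, 2020.

[14] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

[15] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[16] C. Papadimitriou, B. Peng. Public goods games in directed networks. EC, 2021.

[17] J. Jordan. Three problems in learning mixed-strategy Nash equilibria. Games and Economic Behavior, 1993.

[18] K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. SIAM Journal on Computing, 2010.

# Technical Appendix

## A Threshold Networks

A **network** has $n$ nodes with masses $m_i\in[1,32]$, biases $|b_i|\le4$ and weights $g_{ij}$. Every row and every column of $g$ has at most two nonzero entries, and
$$\sum_i|g_{ij}|\le m_j,\qquad\sum_j|g_{ij}|\le8m_i.\tag{5}$$
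The first inequality expresses conservation of mass.

For $y\in[-1,1]^n$, the field at node $i$ is $f_i(y)=b_i+\sum_jg_{ij}y_j$. Given a friction $\theta\in[0,1)$, the regret of node $i$ is
$$r_i(y)=\max_{t\in[-1,1]}\big[f_i(y)(t-y_i)-\theta m_i|t-y_i|\big]=\big(|f_i|-\theta m_i\big)_+\big(1-y_i\operatorname{sign}f_i\big).$$
The maximizer closest to $y_i$ is $t_i=\operatorname{sign}f_i$ if $|f_i|>\theta m_i$, and $t_i=y_i$ otherwise. The network's damped update is $y\leftarrow(1-\nu)y+\nu t$.

**Lemma 1.** *Fix a rational $\theta<1$. From a circuit as in Theorem 1 with $N$ gates, one can build in polynomial time a network with $O(N)$ nodes such that every $y$ decodes to an assignment violating $O(\sum_ir_i(y))$ gates.*

*Proof.* Choose rationals $\beta\in(1,2]$ and $\tau\in(0,1/4]$ with $\mu=1-\tau-\theta\beta>0$. Let $\ell$ be the least integer with $\beta^\ell\ge16$.

For each variable $u$, create a chain $u_0,\dots,u_\ell$ with masses $m_{u_k}=\beta^k$ and fields $f_{u_{k+1}}=\beta^ky_{u_k}$. The field at the head of a chain is set by the gate that outputs its variable:

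- NOT with input $u$ uses $-4y_{u_\ell}$.
- NAND with inputs $u,v$ uses $-4(y_{u_\ell}+y_{v_\ell}-1)$. AND, OR and NOR differ only in signs.
- PURIFY with input $u$ uses $8y_{u_\ell}+2$ and $8y_{u_\ell}-2$ for its two outputs.

Node $u_\ell$ has outgoing weight at most 16, so (5) holds. Decode $u$ as $1$ if $y_{u_0}>1-\tau$, as $0$ if $y_{u_0}<-1+\tau$, and as $\bot$ otherwise.

Call node $i$ *calm* if $r_i<\mu\tau$. A calm node with $|f_i|-\theta m_i\ge\mu$ has $y_i\operatorname{sign}f_i>1-\tau$. If $|y_{u_k}|>1-\tau$, then $|f_{u_{k+1}}|-\theta\beta^{k+1}\ge\mu$. A calm chain therefore carries a value in $\{0,1\}$ from its head to its tail.

Now consider a gate whose input and output chains are calm. Whenever the gate prescribes an output value, the corresponding field has the right sign and magnitude at least 2. For PURIFY, one of the two fields has magnitude at least 2 whatever $y_{u_\ell}$ is. Since heads have mass 1 and $2-\theta\ge\mu$, the gate is satisfied.

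Each chain meets at most two gates, so at most $2\sum_ir_i/(\mu\tau)$ gates fail. ∎

**Lemma 2.** *Fix $\theta<1$. Take five nodes of mass 1 with $f_j=-y_{j-1}$, indices modulo 5. From a suitable starting point, $\sum_ir_i$ stays above a positive constant under the damped update, whatever the step sizes.*

*Proof.* For $j\in\mathbb Z$ put $Y_j=(-1)^jy_{j\bmod5}$ and $u_j=1-Y_j$. Then $Y_{j+5}=-Y_j$, and the field acting on $Y_j$ is $Y_{j-1}$. Let $\zeta=1-\theta$ and $q=3/4$. A step multiplies $u_j$ by $1-\nu$ if $u_{j-1}<\zeta$. It does not increase $u_j$ if $Y_{j-1}\ge-\theta$.

Consider the condition
$$I_j:\qquad u_{j-3}\le q^2\zeta,\qquad u_i\le qu_{i+1}\ \ (i=j-2,\,j-1,\,j),\qquad u_j<\zeta\le u_{j+1}.$$
The starting point $Y_0=\dots=Y_3=1$, $Y_4=-1$ satisfies $I_3$.

Under $I_j$, a step multiplies each of $u_{j-2},\dots,u_{j+1}$ by $1-\nu$. It does not increase $u_{j-3}$, because $Y_{j-4}=-Y_{j+1}\ge-\theta$. So $I_j$ persists unless $u_{j+1}$ drops below $\zeta$. In that case $I_{j+1}$ holds, because $u_{j-2}\le q^2u_j\le q^2\zeta$ and
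$$qu_{j+2}=q(2-u_{j-3})\ge q(2-q^2)>1\ge\zeta.$$

Some $I_j$ therefore always holds. This gives $u_{j-1}\le q\zeta$, so $\|y\|_\infty\ge\theta+\zeta/4$. The continuous function $\sum_ir_i$ has no zero on this compact set. Indeed, at a zero, $|y_j|>\theta$ forces $y_{j+1}=-\operatorname{sign}y_j$, which is contradictory around an odd cycle. ∎

## B Theoretical Proofs

### B.1 Proof of Proposition 1

Let $T(\pi)$ maximize $L_\pi(\sigma)-\frac12\|\sigma-\pi\|_2^2$ over policies $\sigma$. This is a convex quadratic program whose coefficients come from linear systems and linear programs. So $T$ is computable in polynomial time.

By (2) and contraction of the Bellman operators, the objective is Lipschitz in $(\pi,\sigma)$, with a constant $K$ of polynomial bit length. Strong concavity gives $\|T(\pi)-T(\pi')\|_2^2\le2K\|\pi-\pi'\|_2$.

Optimality of $T(\pi)$ gives, for every $\sigma$,
$$L_\pi(\sigma)\le L_\pi(T(\pi))+\langle T(\pi)-\pi,\ \sigma-T(\pi)\rangle.$$
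Hence $\operatorname{res}(\pi)\le K'\|T(\pi)-\pi\|_2$, with $K'$ again of polynomial bit length.

Brouwer's theorem now gives a $0$-stable policy. Finding an almost-fixed point of a polynomially computable and polynomially continuous self-map of a polytope is in PPAD [18, Proposition 2.2], which proves the second claim. ∎

### B.2 Proofs of Theorem 2 and Proposition 2: Convergence

Use the potential
$$F(\pi)=(1-\gamma)J(\pi)-\lambda_S\mathbb E_{d^\pi}\phi_\pi\in[-\lambda_S,R_{\max}].$$
Let $\sigma$ maximize $L_\pi$, and put $\pi'=(1-\nu)\pi+\nu\sigma$.

We have $|\langle\pi'(s),A^\pi(s)\rangle|\le\nu R_{\max}/(1-\gamma)$ at every state. So (1) and (2) give
$$(1-\gamma)\big(J(\pi')-J(\pi)\big)\ge\mathbb E_{d^\pi}\langle\pi',A^\pi\rangle-B\nu^2.$$
Since $0\le\phi_{\pi'}\le1$, inequality (2) and the assumption on $\kappa$ give
$$\lambda_S\mathbb E_{d^{\pi'}}\phi_{\pi'}\le\lambda_S\mathbb E_{d^\pi}\phi_{\pi'}+\kappa\,\mathbb E_{d^\pi}D_{\rm TV}(\pi',\pi).$$
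Combining these and using concavity,
$$F(\pi')-F(\pi)\ge L_\pi(\pi')-L_\pi(\pi)-B\nu^2\ge\nu\operatorname{res}(\pi)-B\nu^2.\tag{6}$$
While $\operatorname{res}(\pi)>\xi$, each step gains more than $\xi^2/(4B)$. This proves Theorem 2. As $F$ is Lipschitz, rounding the iterates to polynomially many bits loses at most half of this gain, so the algorithm runs in polynomial time.

For Proposition 2, let $\tilde A^\pi$ be the modified advantage. Applying (1) to the modified reward gives
$$F(\pi')-F(\pi)=\mathbb E_{d^{\pi'}}\big[\langle\pi',\tilde A^\pi\rangle-\lambda_S(\phi_{\pi'}-\phi_\pi)\big].$$
The integrand is at most $3\nu(R_{\max}+\lambda_S)/(1-\gamma)$ in absolute value. By (2), replacing $d^{\pi'}$ with $d^\pi$ costs at most $B\nu^2$. So (6) holds again. ∎

### B.3 Proofs of Theorems 3 and 4: Hardness

We embed an arbitrary network in an SA-MDP with actions $\{+,-,0\}$ and budget $\epsilon=1$. Construction I applies under the hypothesis of Theorem 3, and Construction II under that of Theorem 4.

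States receive initial weights with total $Z=O(n)$, and $\rho_0$ is proportional to these weights. Write $d=Zd^\pi$ and $\mathcal L_\pi=ZL_\pi$. Then $\mathcal L_\pi$ is a sum with one term for each state.

**Common structure.** The states form far-apart groups of seven. A group has a *center*, placed at $(0,0)$ in local coordinates. It has three *readers* $v^+,v^-,v^0$, placed at $(1,1)$, $(-1,1)$ and $(1,-1)$. It has three *anchors* $h^a$, placed at $2v^a$. Thus each reader can be confused exactly with its center and its anchor, and there are no other confusions.

Readers and anchors are absorbing. Anchor $h^a$ has initial weight $H$ and pays $\kappa+1$ for action $a$. Reader $v^a$ pays $R_v$ for action $a$. All unspecified rewards are zero, and no other state leads to an anchor.

Node $i$ has a group whose center is the *switch* $w_i$, with initial weight $m_i$ and readers $v_i^a$. No state leads to a switch, so $d(w_i)=(1-\gamma)m_i$. At a switch, action $0$ has the same transitions as action $+$.

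For $a=\pm$ and a vector $p$ with $\|p\|_1\le1$, define a distribution $\operatorname{Route}_j^a(p)$. It puts mass $|p_i|$ on $v_i^{a\operatorname{sign}p_i}$ for each $i$, and splits the remainder equally between $v_j^+$ and $v_j^-$.

**Construction I.** Set $R_v=0$. Reader $v_i^\pm$ has initial weight $33+\gamma(\pm b_i)_+$, and $v_i^0$ has weight $0$. Action $a=\pm$ at $w_j$ moves according to $\operatorname{Route}_j^a(g_{\cdot j}/m_j)$, which is valid by (5). Put
$$\Gamma=\frac{\lambda_S\gamma}{2},\qquad\theta=\frac{\kappa(1-\gamma)}{2\Gamma}<1.$$

**Construction II.** Node $j$ has two more groups, whose centers are the *relays* $z_j^+$ and $z_j^-$. Relays and all readers have initial weight 1. Put
$$\Gamma=\frac{\gamma^2}{16}\big(\lambda_S+(\lambda_R+\lambda_W)R_v\big),\qquad\theta=\frac{\kappa(1-\gamma)}{2\Gamma},\qquad\hat b_j=\frac{\Gamma b_j}{(1-\gamma)(1+\lambda_W)m_j}.$$
Choose $R_v\ge\kappa+1$ large enough that $\theta<1$. The centers behave as follows.

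- At $w_j$, action $a=\pm$ pays $R_c+a\hat b_j$ and moves to $z_j^a$.
- At $z_j^a$, action $+$ pays $R_c$ and moves according to $\operatorname{Route}_j^a(g_{\cdot j}/(8m_j))$.
- At $z_j^a$, the other two actions move according to $\operatorname{Route}_j^a(g_{j\cdot}/(8m_j))$.

The constant $R_c$ is chosen large after $R_v$. In both constructions $H$ is chosen last. None of these constants, nor $\theta$, depends on the network.

**Clean policies.** A policy is *clean* if every $v^a$ and $h^a$ plays $a$, every relay plays $+$, and no switch uses action $0$. The coordinates $y_i(\pi)=\pi(+|w_i)-\pi(-|w_i)$ identify clean policies affinely with $[-1,1]^n$.

The *cleaning* $\hat\sigma$ of a policy $\sigma$ resets all readers and anchors to their own actions. At each center, it moves the probability of forbidden actions to $+$.

**Lemma 3.** *There is a constant $c_0>0$ such that:*

*(a) For all $\pi,\sigma$, we have $\mathcal L_\pi(\hat\sigma)-\mathcal L_\pi(\sigma)\ge c_0D_\Sigma(\sigma,\hat\sigma)$.*

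*(b) For clean $\pi,\sigma$ with coordinates $y,t$,*
$$\mathcal L_\pi(\sigma)-\mathcal L_\pi(\pi)=\Gamma\sum_i\big[f_i(y)(t_i-y_i)-\theta m_i|t_i-y_i|\big].$$

*(c) For all policies, $|\mathcal L_\pi(\sigma)-\mathcal L_{\pi'}(\sigma')|\le c_0^{-1}\big(D_\Sigma(\pi,\pi')+D_\Sigma(\sigma,\sigma')\big)$.*

*Proof of (c).* Apart from self-loops, transition paths have length at most two, and the transition and confusion graphs have bounded degrees. Each of $d(s)$, $A^\pi(s)$ and $A^\pi_{\rm wc}(s)$ is therefore a bounded Lipschitz function of $\pi$ at boundedly many states. Each state also affects boundedly many terms. Summing over terms proves (c).

*Proof of (a).* We first reset the pairs $(v^a,h^a)$ one at a time. Put $e_v=1-\sigma(a|v^a)$ and $e_h=1-\sigma(a|h^a)$. At an absorbing state, both advantage vectors equal the reward vector up to an additive constant.

Per unit of mass at the anchor, the reset has these effects:

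- The nominal term gains $(\kappa+1)e_h$, and the $\kappa$-term loses at most $\kappa e_h$.
- SA-Reg gains at least $\lambda_S|e_v-e_h|$.
- Radial gains at least $\lambda_R\max(e_v,e_h)$.
- WocaR-RL does not lose.

The anchor's term thus gains at least $H\min(1,\lambda_S+\lambda_R)\max(e_v,e_h)$. Only the terms at the reader and the center also change. They change by $O(\max(e_v,e_h))$, with a constant independent of $H$. If $\lambda_S+\lambda_R>0$, a large $H$ makes the net gain at least $e_v+e_h$.

The case $\lambda_S=\lambda_R=0$ arises only in Construction II. There the surrogate separates over states. The gain is at least $He_h+d(v^a)(R_v-\kappa)e_v\ge e_h+e_v$.

We next clean a center, moving probability $e$ to action $+$. Its readers now play all three pure actions. So its Radial term equals $\lambda_Rd(s)\min_aA^\pi(s,a)$, whatever the center plays.

In Construction I, all advantages vanish outside the anchors. The penalty at $v_i^+$ falls by $e$, the penalty at $v_i^-$ is unchanged, and $d(v_i^0)=0$. Since $(1-\gamma)\kappa<\gamma\lambda_S$, the gain is at least
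$$\big[33\lambda_S-(1-\gamma)m_i(\lambda_S+\kappa)\big]e\ge\lambda_S(33-m_i)e\ge\lambda_Se.$$

In Construction II, action $+$ beats each forbidden action by $R_c-O(1)$ in both advantage vectors. At a switch this holds because $+$ and $0$ have the same transitions. At a relay it holds because reader values lie in $[0,R_v/(1-\gamma)]$. The center has mass at least $1-\gamma$. All other changes are $O(e)$, with constants independent of $R_c$. A large $R_c$ makes the net gain at least $e$.

Adding these gains proves (a).

*Proof of (b).* For clean $\sigma$ we have $\phi_\sigma(w_i)=\phi_\sigma(v_i^0)=1$, and the Radial terms at these states are constant. For $a=\pm$, the term at $v_i^a$ equals
$$d(v_i^a)\,(\lambda_S+\lambda_RR_v)\,\frac{at_i}{2}+\text{const}.\tag{7}$$
The $\kappa$-term at $w_i$ is $-\kappa(1-\gamma)m_i|t_i-y_i|/2=-\Gamma\theta m_i|t_i-y_i|$. The only other terms that vary with $\sigma$ are the nominal and WocaR-RL terms at the switches.

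In Construction I those terms vanish. The flow equations give $d(v_i^+)-d(v_i^-)=\gamma f_i(y)$. So (7) sums over $a$ to $\Gamma f_i(y)t_i$ plus a constant, as required.

In Construction II, $d(z_j^+)-d(z_j^-)=(1-\gamma)\gamma m_jy_j$. Clean trajectories leave the relays by action $+$, so
$$d(v_i^+)-d(v_i^-)=\frac{\gamma^2}{8}\sum_jg_{ij}y_j.\tag{8}$$
All relays have the same nominal value, so $Q^\pi(w_i,+)-Q^\pi(w_i,-)=2\hat b_i$.

Under attack, reader $v_j^a$ is shown as $w_j$, which gives
$$V^\pi_{\rm wc}(v_j^a)=\frac{R_v(1+ay_j)}{2(1-\gamma)}.$$
Once $R_c\ge R_v/(1-\gamma)$, the adversary makes every relay play an action other than $+$. Hence
$$Q^\pi_{\rm wc}(w_i,+)-Q^\pi_{\rm wc}(w_i,-)=2\hat b_i+\frac{\gamma^2R_v}{8(1-\gamma)m_i}\sum_jg_{ij}y_j.\tag{9}$$
The two differences at $w_i$ enter $\mathcal L_\pi$ with factors $(1-\gamma)m_it_i/2$ and $\lambda_W(1-\gamma)m_it_i/2$. By (7)–(9), the total coefficient of $t_i$ is
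$$(1+\lambda_W)(1-\gamma)m_i\hat b_i+\frac{\gamma^2}{16}\big(\lambda_S+\lambda_RR_v+\lambda_WR_v\big)\sum_jg_{ij}y_j=\Gamma f_i(y).\qquad∎$$

**Completing the proofs.** Let $\pi$ be any policy. Part (a) gives $D_\Sigma(\pi,\hat\pi)\le Z\operatorname{res}(\pi)/c_0$. Parts (b) and (c) then give
$$\Gamma\sum_ir_i(y(\hat\pi))\le(1+3c_0^{-2})\,Z\operatorname{res}(\pi).$$
Apply this to the network of Lemma 1, for which $Z=O(N)$ and $|\mathcal S|\ge N$. The policy $\pi$ decodes to an assignment that violates $O(N\operatorname{res}(\pi))$ gates. Together with Theorem 1 and Proposition 1, this proves (H1) and (H2).

For (H3), embed the ring of Lemma 2, which takes 35 states in Construction I and 105 in Construction II. Start from the corresponding clean policy. By (a), every maximizer of the surrogate is clean. By (b), the damped update is exactly the network's update, and $\operatorname{res}(\pi_k)=\Gamma\sum_ir_i/Z$. Lemma 2 bounds this from below. ∎

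**Corollaries 1 and 2.** In Corollary 1, the condition $2\lambda_S\ge\lambda_S\gamma/(1-\gamma)$ is equivalent to $\gamma\le2/3$. For $\gamma>2/3$, put $k=4\lambda/(1-\gamma)<1$ and $R_{\max}=1/(1-k)$. Then $\kappa=kR_{\max}=R_{\max}-1$, which matches the rewards of Construction I.

For the last claim of Corollary 2, use Construction I if $\lambda_S>0$. If $\lambda_S=\kappa=0$, the surrogate is homogeneous in the rewards, so Construction II can be rescaled. ∎

### B.4 Proof of Theorem 5: Learned Multiplier

With $\kappa=0$, Construction I has $\theta=0$ and rewards in $\{0,1\}$. One choice of $H$ and $c_0$ serves all weights with $\lambda_S$ in a fixed compact subset of $(0,\infty)$ and $\lambda_R$ bounded. It therefore suffices to force the weights into such a range.

Start in the SA-MDP of Construction I with a small constant probability $p$. Otherwise start uniformly in one of two new absorbing states $s^+,s^-$, which can be confused only with each other. State $s^a$ pays 1 for action $a$. The residual splits as $p\operatorname{res}_1+(1-p)\operatorname{res}_2$.

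Advantages are nonzero only at absorbing states that pay 1 for a single action, so $\max|A^\pi|\in[1/2,1]$. Hence both $\lambda_S$ and $\Lambda=\lambda_S+\lambda_R/2$ are within constant factors of $\lambda$.

On the new pair of states define
$$\Delta=D_{\rm TV}(\pi(s^+),\pi(s^-)),\qquad\bar r=\tfrac12\sum_{a=\pm}\pi(a|s^a),\qquad\underline r=\tfrac12\sum_{a=\pm}\min_{x\in\{s^+,s^-\}}\pi(a|x).$$
These satisfy $\bar r\le(1+\Delta)/2$, $\underline r\le(1-\Delta)/2$ and $\bar r-\underline r\le\Delta$. The Radial loss on the pair is $\bar r-\underline r$.

Up to a constant, the surrogate on the pair is $\bar r+\lambda_R\underline r-\lambda_S\Delta$, evaluated at the candidate policy. Compare $\pi$ with the policy that plays $+$ at both states, and with the policy that plays $a$ at $s^a$. This gives
$$\operatorname{res}_2\ge\Big[\big(\tfrac12-\Lambda\big)_+-\big(\tfrac12-\Lambda\big)\Delta\Big]+\Big[\tfrac{1+\Delta}2-\bar r\Big],$$
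and both brackets are nonnegative.

Let $(\pi,\lambda)$ be $\xi$-stable, so that $\operatorname{res}_2=O(\xi)$. We rule out two cases, for small enough constants $p$ and $\xi$.

- **Suppose $\Lambda<1/4$.** Then $\Delta$ and $\bar r-\underline r$ are both $1-O(\xi)$. For either method, $\mathcal C(\pi)\ge\frac{1+\gamma}{1-\gamma}-O(p+\xi)$, while $\eta J(\pi)\le\frac1{1-\gamma}$. The multiplier rises by more than $\xi$.
- **Suppose $\Lambda>1$.** Then $\Delta=O(\xi)$ and $\bar r\ge1/2-O(\xi)$. So $\mathcal C(\pi)=O(p+\xi)$, while $\eta J(\pi)\ge\frac{\eta}{2(1-\gamma)}-O(p+\xi)$. Since $\lambda$ is bounded away from zero, it falls by more than $\xi$.

Thus $\Lambda\in[1/4,1]$ and $\operatorname{res}_1\le\xi/p$. The decoding of Section B.3 now proves both hardness claims.

For existence, fix $\bar\lambda$ large enough to force $\Lambda>1$. Apply Brouwer's theorem to the map $T$ of Section B.1 together with the multiplier update clipped to $[0,\bar\lambda]$. At a fixed point the residual is zero, and the second case above excludes $\lambda=\bar\lambda$. So the fixed point is a $0$-stable pair. ∎

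### B.5 Proofs of Theorem 6 and Corollary 3: Exact Surrogate

Write (4) as $U=\mathcal TU$, where $\mathcal T$ is a monotone $\gamma$-contraction. Its solution is the largest $U$ with $U\le\mathcal TU$. These inequalities, one for each $s$ and $x\in\mathcal B(s)$, are jointly linear in $(U,\sigma)$. This gives both concavity and the linear program.

Let $\delta=D_{\max}(\sigma,\pi)$. Since $\min_x\langle\pi(x),A^\pi_{\rm wc}(s)\rangle=0$, we have $\|\mathcal T0\|_\infty\le\delta R_{\max}/(1-\gamma)$. Hence
$$\|U\|_\infty\le\frac{\delta R_{\max}}{(1-\gamma)^2}.$$

The difference $W=V^\sigma_{\rm wc}-V^\pi_{\rm wc}$ is the fixed point of the contraction $\mathcal T'$ obtained by replacing $\pi(x)$ with $\sigma(x)$ in (4). As $\|\mathcal T'U-\mathcal TU\|_\infty\le2\gamma\delta\|U\|_\infty$,
$$\|W-U\|_\infty\le\frac{2\gamma\delta\|U\|_\infty}{1-\gamma}\le\frac{2\gamma R_{\max}\delta^2}{(1-\gamma)^3}.$$
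Averaging over $\rho_0$ proves Theorem 6.

The special case $\mathcal B(s)=\{s\}$ gives the same bound for $J$, with the linear surrogate $\frac1{1-\gamma}\mathbb E_{d^\pi}\langle\sigma,A^\pi\rangle$. So the concave function
$$G_\pi(\sigma)=\frac{\omega}{1-\gamma}\mathbb E_{d^\pi}\langle\sigma,A^\pi\rangle+\lambda M_\pi(\sigma)$$
satisfies $G_\pi(\pi)=0$ and $|\Phi(\sigma)-\Phi(\pi)-G_\pi(\sigma)|\le B\,D_{\max}(\sigma,\pi)^2$.

While $\max G_\pi>\xi$, a step of size $\xi/(2B)$ toward a maximizer raises $\Phi$ by more than $\xi^2/(4B)$. The range of $\Phi$ has length at most $B/2$, so there are at most $2B^2/\xi^2$ such steps. Once $\max G_\pi\le\xi$, the inequality of Corollary 3 follows. ∎
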